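# A FINITE CUTTING PLANE ALGORITHM FOR MIXED 0-1 PROGRAMS WITH CUTS FROM THE SIMPLEX TABLEAU

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas, Ceria and Cornuéjols proved that a mixed 0-1 program can be solved with finitely many lift-and-project cuts, each found by an auxiliary linear program. We show that the simplest of these cuts, the intersection cut read from one row of a tableau at the lexicographic LP optimum, is enough. The LP relaxation must have an optimal solution, but the objective function need not be integer valued and the data may be real. The tableau is chosen by degenerate pivots, one of which may be on the objective row, and it is optimal once certain 0-1 variables are fixed. A second algorithm, for integer data and an objective written as a variable, uses optimal tableaus but weakens and discards cuts. It needs $O(pN\log\Delta)$ cuts, where $p$ is the number of 0-1 variables, $\Delta$ bounds the subdeterminants of the data, and $N<2^p$ is the number of branchings in a run of best-bound branch and bound. Examples with one 0-1 variable show that neither the pivot on the objective row nor the dependence on $\log\Delta$ can be removed.

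Key Words: Cutting planes, mixed 0-1 programming, intersection cuts, Gomory cuts, finite convergence.

## 1 Introduction

The oldest cutting planes for mixed integer programming are also the cheapest, since they are read from a row of the simplex tableau. Their convergence theory has carried a restriction from the start. Gomory [G60] proved his algorithm finite when the objective function is integer constrained, and White [W61] showed that it can fail otherwise. The restriction remains in the recent finite Gomory methods of Lee [L26] and in the split cut algorithm of Bhardwaj and Narayanan [BN26, Theorem 1.7]. For rational data one can scale the objective and declare it integer, but this imposes a disjunction that the original problem does not have. With general integer variables the difficulty is inherent, as no finite sequence of split cuts need close the gap [CKS90].

For mixed 0-1 programs there is another route. Building on work of Jeroslow [J80], Balas, Ceria and Cornuéjols [BCC91, Theorem 3.1] gave an algorithm that is finite for every linear objective. Each of its cuts comes from a linear program about twice as large as the relaxation. Balas and Perregaard [BP03] later identified lift-and-project cuts with tableau cuts, but the corresponding bases are in general infeasible. Other finite algorithms use other families of cuts, such as facets of a relaxation of the tableau [RFN03] or cuts from disjunctions with many terms [CKuS11].

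Section 3.3 of [BCC91] observes that one lift-and-project cut needs no auxiliary linear program. This is the intersection cut [B71] from a basis at the current vertex. Our main result is that these cuts alone give a finite algorithm, with no assumption of integrality on the objective. We know of no earlier result of this kind. The algorithm takes a lexicographic optimum, selects a basis at that vertex, and adds the intersection cut unchanged. The new ingredient is an occasional degenerate pivot that makes the objective function itself nonbasic. As a result the cuts involve the continuous variables only through the objective, apart from finitely many exceptions, and they combine by a simple formula.

We then ask how many cuts are needed. Dash [D05] and Basu, Conforti, Di Summa and Jiang [BCDJ20] turn a branch and bound tree for a 0-1 problem into a cutting plane proof of no greater size. Such a proof uses general lift-and-project cuts, which need not remove the LP optimum. We show that best-bound branch and bound can be simulated, with polynomial overhead, by cuts that remove an optimal vertex and are dominated by intersection cuts from optimal tableaus.

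The plan is as follows. Section 2 gives two properties of intersection cuts. Section 3.1 states the first algorithm and Section 3.2 proves it finite. Section 4 presents the second algorithm and bounds its number of cuts. Section 5 contains the two examples.

## 2 Cuts from the Simplex Tableau

Let
$$K:=\{x\in\Re^n:\tilde Ax\ge\tilde b\},\qquad K^0:=\{x\in K: x_j\in\{0,1\},\ j=1,\dots,p\},$$
where $\tilde Ax\ge \tilde b$ includes $x\ge0$ and $x_j\le1$ for $j=1,\dots,p$. We study
$$\min\{cx:x\in K^0\},\tag{MIP}$$
and assume throughout that $\min\{cx:x\in K\}$ has an optimal solution.

### 2.1 The Intersection Cut

A *basis* at a vertex $\bar x$ consists of $n$ linearly independent inequalities of the current system that are tight at $\bar x$. Their slacks $s_i$ are the nonbasic variables, and they form a system of affine coordinates. The *cone* of the basis is $\{x:s\ge0\}$. The basis is *optimal* if every $s_i$ has a nonnegative coefficient in the objective.

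Suppose that $j\le p$ and $\xi:=\bar x_j\in(0,1)$, and write the row of $x_j$ as $x_j=\xi+\sum_i r_is_i$. The *intersection cut* is
$$\sum_i\psi(r_i)s_i\ge1,\qquad\text{where }\psi(r):=\max\Big\{\frac{-r}{\xi},\frac{r}{1-\xi}\Big\}.\tag{1}$$
This is the cut (13) of [BCC91]. It is violated by $\bar x$, and it holds at every point of the cone with $x_j\le0$ or $x_j\ge1$.

**Lemma 2.1** *Let $f$ be an affine function with $f(\bar x)<0$. Suppose that, for some scalars $u,v$, both $f+ux_j$ and $f+v(1-x_j)$ are nonnegative on the cone. Then $f\ge0$ at every point of the cone that satisfies (1).*

**Proof.** Scale so that $f=-1+\sum_i f_is_i$. Evaluating at $\bar x$ gives $u\ge1/\xi$ and $v\ge1/(1-\xi)$. The rays of the cone give $f_i\ge-ur_i$ and $f_i\ge vr_i$. Hence $f_i\ge\psi(r_i)$. ∎

### 2.2 Cuts in the Objective and the 0-1 Variables

Now suppose that $\bar x_k\in\{0,1\}$ for $k=j+1,\dots,p$, and let $d_k$ be whichever of $x_k$ and $1-x_k$ vanishes at $\bar x$. Suppose that the basis contains the inequalities $d_k\ge0$, and reserve the symbols $s_i$ for the other slacks. The row of $x_j$ becomes
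$$x_j=\xi+\sum_i r_is_i+\sum_k\mu_kd_k.\tag{2}$$
Put $S^+:=\sum_{r_i>0}r_is_i$ and $S^-:=\sum_{r_i<0}|r_i|s_i$. Given integers $m_k$, we may apply (1) to $\pi:=x_j+\sum_km_kd_k$ in place of $x_j$. This gives
$$\frac{S^+}{1-\xi}+\frac{S^-}{\xi}+\sum_k\psi(\mu_k+m_k)d_k\ge1,\tag{3}$$
which holds at all points of the cone with $x_j,\dots,x_p\in\{0,1\}$.

For $m=0$, (3) is the intersection cut. The best choice of $m$ is the strengthening of [BJ80]. It gives Gomory's mixed integer cut for the row (2), with the $d_k$ treated as integer and the $s_i$ as continuous.

The functions $\pi,d_{j+1},\dots,d_p$ arise from $x_j,\dots,x_p$ by a unimodular affine change of coordinates. In these coordinates (3) can take a very simple form.

**Lemma 2.2** *Suppose that $S^+=\rho(cx-\ell^0)$ and $S^-=\rho(cx-\ell^1)$, where $\rho>0$ and*
$$\ell^h=\beta^h_0(1-\pi)+\beta^h_1\pi-\sum_k\alpha^h_kd_k,\qquad h=0,1.$$
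*Then $\beta^0_0>\beta^1_0$ and $\beta^1_1>\beta^0_1$, and (3) is a positive multiple of the inequality $cx\ge\ell$, where*
$$\ell=\beta^0_0(1-\pi)+\beta^1_1\pi-\sum_k\max\{\alpha^0_k,\alpha^1_k\}d_k.\tag{4}$$

**Proof.** By (2), $\rho(\ell^1-\ell^0)=\pi-\xi-\sum_k(\mu_k+m_k)d_k$. Comparing coefficients,
$$\rho(\beta^0_0-\beta^1_0)=\xi,\qquad\rho(\beta^1_1-\beta^0_1)=1-\xi,\qquad\rho(\alpha^1_k-\alpha^0_k)=\mu_k+m_k.$$
Multiplying (3) by $\xi(1-\xi)/\rho$ yields
$$cx\ge\xi\ell^0+(1-\xi)\ell^1+\frac{\xi(1-\xi)}{\rho}-\sum_k\max\{(1-\xi)(\alpha^0_k-\alpha^1_k),\ \xi(\alpha^1_k-\alpha^0_k)\}d_k.$$
When $d=0$, the right-hand side equals $\beta^0_0$ at $\pi=0$ and $\beta^1_1$ at $\pi=1$. Its coefficient of $d_k$ is $-\max\{\alpha^0_k,\alpha^1_k\}$. ∎

Formula (4) involves no division. This is the source of finiteness in the next section.

## 3 A Finite Cutting Plane Algorithm

### 3.1 The Procedure

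As in [BCC91], a cut derived from $x_j$ is called a *$j$-cut*, and $K^t$ is the relaxation at iteration $t$. The polyhedron $K^t_j$ is defined by $\tilde Ax\ge\tilde b$ and the $i$-cuts of $K^t$ with $i\le j$. The choice of the largest fractional index also comes from [BCC91]. The lexicographic rule is Gomory's, and fixed 0-1 variables are kept as nonbasic columns as in [BCCN96].

**Tableau Algorithm**

0. $t:=1$, $K^1:=K$.

1. *If $K^t=\emptyset$, stop. Otherwise find a vertex $x^t$ of $K^t$ that minimizes $(cx,x_p,\dots,x_1)$ lexicographically, and let $z^t:=cx^t$. If $x^t\in K^0$, stop.*

2. *Let $j\le p$ be the largest index for which $x^t_j$ is fractional. From the inequalities defining $K^t_j$, choose a basis at $x^t$ that contains $d_k\ge0$ for $k=j+1,\dots,p$, and in which the row (2) and the objective row $cx=z^t+\sum_iu_is_i+\sum_k\nu_kd_k$ satisfy*
$$u_i\ge0\ \text{ for all } i,\qquad r_i\ge0\ \text{ whenever }u_i=0.\tag{5}$$
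*Call the cut of this iteration two-sided if the $r_i$ include both a positive and a negative number, and one-sided otherwise.*

3. *If the cut is two-sided and no $s_i$ is the slack of a two-sided $j$-cut, pivot on the objective row. That is, let $q$ minimize $r_i/u_i$ over $u_i>0$, and replace $s_q$ by $s_0:=cx-z^t$.*

4. *Obtain $K^{t+1}$ by adding the cut (3) from the resulting row of $x_j$. Set $t:=t+1$ and go to 1.*

The point $x^t$ does not move in Steps 2 and 3. The inequality $cx\ge z^t$ is redundant for $K^t$ and is not stored. Condition (5) implies that the tableau is optimal when $x_{j+1},\dots,x_p$ are fixed at their current values. For $p=1$ it is optimal in the usual sense.

**Theorem 3.1** *The Tableau Algorithm stops after finitely many iterations, with an optimal solution of (MIP) or with $K^t=K^0=\emptyset$, in each of the following cases:*

*(a) the data are real and $m=0$ in every iteration;*

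*(b) the data are rational and the integers $m_k$ are chosen arbitrarily in every iteration.*

### 3.2 Finite Termination

We first check that the algorithm is well defined. At iteration $t$, let $F^t:=\{x:x_k=x^t_k,\ k=j+1,\dots,p\}$.

**Lemma 3.2** *At every iteration $K^0\subseteq K^t$, and the basis required in Step 2 exists.*

**Proof.** All inequalities in the basis used at an iteration $t'$ are valid for $K^{t'}$. So an $i$-cut generated then holds at every point of $K^{t'}$ with $x_i,\dots,x_p\in\{0,1\}$. This gives $K^0\subseteq K^t$. It also shows, by induction on $t'\le t$, that every point of $K^t_j\cap F^t$ lies in $K^{t'}$. Hence $K^t_j\cap F^t=K^t\cap F^t$.

Thus $x^t$ is a vertex of $K^t_j\cap F^t$ and minimizes $(cx,x_j)$ lexicographically there. It therefore minimizes $cx+\epsilon x_j$ over this polyhedron for all small $\epsilon>0$. For each such $\epsilon$, duality gives a basis at $x^t$ that contains the inequalities $d_k\ge0$ and has $u_i+\epsilon r_i\ge0$ for all $i$. One basis serves for arbitrarily small $\epsilon$, and it satisfies (5). ∎

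**Lemma 3.3** *Every two-sided $j$-cut has the form $cx\ge\ell(x_j,\dots,x_p)$ with $\ell$ affine. When it is generated, the hypothesis of Lemma 2.2 holds, and one of $S^+,S^-$ is a positive multiple of a single slack $s_0$. This slack is $cx-z^t$ if Step 3 pivots, and otherwise it is the slack of an earlier two-sided $j$-cut.*

**Proof.** We use induction on $t$, writing the slacks of earlier two-sided $j$-cuts as $cx-\ell$.

Suppose that Step 3 pivots. Some $r_i$ is negative, and then $u_i>0$ by (5). So $q$ exists and $r_q/u_q<0$. In the new row of $x_j$ the coefficient of $s_0$ is $r_0=r_q/u_q$. For $i\ne q$ the coefficient of $s_i$ is $r_i-u_ir_q/u_q$. It is nonnegative by (5) and the choice of $q$, and positive if $r_i>0$. Hence $S^-=|r_0|s_0$.

Suppose that Step 3 does not pivot. Then the basis contains an earlier two-sided $j$-cut, with slack $s_0=cx-\ell^*$, say. Let $\theta$ be the coefficient of $x_j$ in $\ell^*$. Comparing the coefficients of $s_i$ in this identity gives $u_i=\theta r_i$ for $i\ne0$. By (5), these $r_i$ are all nonnegative if $\theta\ge0$, and all nonpositive if $\theta<0$. Since the cut is two-sided, $r_0$ is nonzero and has the opposite sign. So one of $S^+,S^-$ equals $|r_0|s_0$.

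In both cases one of $S^+,S^-$ has the form required in Lemma 2.2, with $\rho=|r_0|$. By (2), $S^+-S^-$ is an affine function of $x_j,\dots,x_p$, so the other has this form too. Lemma 2.2 now gives the form of the cut. ∎

**Proof of Theorem 3.1.** By Lemma 3.2 the answer is correct if the algorithm stops. Suppose that it does not, and let $j$ be the smallest index for which infinitely many $j$-cuts are generated.

On $F^t$, a one-sided $j$-cut reads $x_j\ge1$ or $x_j\le0$. So at most one such cut is generated for each of the $2^{p-j}$ possible sets $F^t$. Let $\mathcal R$ be the finite system consisting of $\tilde Ax\ge\tilde b$, all $i$-cuts with $i<j$, and all one-sided $j$-cuts. Let $\ell_1,\ell_2,\dots$ be the functions of the two-sided $j$-cuts, in order of generation. We prove three claims.

*(i) There is a finite set $L$ of affine functions of $x_j,\dots,x_p$ such that every $\ell_\kappa$ either lies in $L$ or arises by (4) from two members of $L\cup\{\ell_1,\dots,\ell_{\kappa-1}\}$.*

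If Step 3 pivots while a $j$-cut is being generated, the basis of Step 2 is contained in $\mathcal R$. The points $x^t$ are distinct, so this happens only finitely often. We put the resulting functions in $L$.

Otherwise, by Lemma 3.3, one of $\ell^0,\ell^1$ belongs to the earlier cut with slack $s_0$. The other, say $\ell'$, has the property that $cx-\ell'$ is a linear combination of the slacks $s_i$, $i\ne0$.

No other affine function of $x_j,\dots,x_p$ has this property. Indeed, the difference of two such functions is a combination of the $s_i$, $i\neq0$. It vanishes at $x^t$, so it can be written as $a(x_j-\xi)+\sum_ka_kd_k$. By (2) its coefficient of $s_0$ is $ar_0$, whence $a=0$. Its coefficient of $d_k$ is then $a_k$, whence $a_k=0$.

Consequently, if some $s_i$ with $i\ne0$ is the slack of a two-sided $j$-cut, then $\ell'$ is the function of that cut. If not, $\ell'$ is determined by a subset of $\mathcal R$. There are finitely many functions of the latter kind, and we put them in $L$.

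*(ii) Let $V$ be the set of values taken at 0-1 points by the functions in $L\cup\{\ell_1,\ell_2,\dots\}$. Then $V\cap[z^1,\infty)$ is finite.*

From (4),
$$\begin{aligned}\ell-\ell^0&=(\beta^1_1-\beta^0_1)\,\pi-\sum_k(\alpha^1_k-\alpha^0_k)^+d_k,\\ \ell-\ell^1&=(\beta^0_0-\beta^1_0)(1-\pi)-\sum_k(\alpha^0_k-\alpha^1_k)^+d_k.\end{aligned}\tag{6}$$

In case (a) we have $\pi=x_j$. For $k>j$, formula (4) copies the coefficient of $x_k$ from $\ell^0$ or $\ell^1$. By (i) these coefficients range over a finite set, and so their positive differences form a finite set $E$. Apply the first line of (6) when $x_j=0$ and the second when $x_j=1$. By induction, every element of $V$ is a value of a member of $L$ at a 0-1 point, minus a sum of elements of $E$ with repetitions allowed. Only finitely many such numbers are at least $z^1$.

In case (b) the coefficients of the members of $L$ have a common denominator $Q$. Formula (4) and the unimodular changes of coordinates preserve this denominator, so $V\subseteq\frac1Q\mathbb Z$. At a 0-1 point, either $\pi\le0$ or $\pi\ge1$. Hence (6) and the two strict inequalities of Lemma 2.2 give $\ell\le\max\{\ell^0,\ell^1\}$ at that point. So $V$ is bounded above, and the claim follows.

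*(iii) Whenever a two-sided $j$-cut is generated, $\beta^0_0\ge z^1$ and $\beta^1_1\ge z^1$.*

In the tableau used in Step 4 the $r_i$ still take both signs. The $u_i$ are still nonnegative, since after a pivot the objective row is $cx=z^t+s_0$. Choose $i$ with $r_i<0$ and increase $s_i$ alone until $x_j=0$. At the point reached, $d=0$ and $S^+=0$. Thus $\beta^0_0=cx\ge z^t\ge z^1$. The same argument with $r_i>0$ and $x_j=1$ applies to $\beta^1_1$.

To finish, note that on $F^t$ a two-sided $j$-cut reads
$$cx\ge\beta^0_0(1-x_j)+\beta^1_1x_j.$$
By (ii) and (iii), the triple $(F^t,\beta^0_0,\beta^1_1)$ ranges over a finite set. No triple occurs twice, because $x^t\in F^t$ satisfies all earlier cuts and violates the new one. So there are only finitely many $j$-cuts, a contradiction. ∎

The proof of (iii) shows that $\beta^0_0-z^t$ and $\beta^1_1-z^t$ are the branching penalties of Driebeek [Dr66]. This suggests a comparison with branch and bound.

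## 4 Bounding the Number of Cuts

Theorem 3.1 does not bound the number of iterations. We obtain a bound by allowing cuts to be weakened and discarded. Call an inequality a *weakened tableau cut* for a relaxation $R$ if there are an optimal basis and a fractional 0-1 variable such that

- the inequality is violated by the vertex of that basis, and
- it holds at every point of $R$ that satisfies the intersection cut (1).

In this section the data are integer and the problem has the form
$$\min\{z:(z,x)\in K,\ x_j\in\{0,1\},\ j=1,\dots,p\},\tag{7}$$
where the continuous variable $z$ has a nonnegative coefficient in every inequality defining $K$. Any (MIP) takes this form after adding the row $z-cx\ge0$.

Let the integer $\Delta\ge2$ bound the absolute values of all subdeterminants of the system, including its right-hand side. At a vertex of $K$ we then have $|z|\le\Delta$, and every fractional 0-1 variable lies in $[1/\Delta,1-1/\Delta]$. Put
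$$U:=\Delta+1,\qquad\eta:=\frac1{12\Delta^2},\qquad M:=12\Delta^3.$$

### 4.1 The Procedure

A *node* $\sigma$ fixes some of the 0-1 variables, and $F_\sigma$ is the set of points that agree with it. For a fixed variable $x_k$, let $d_k$ be whichever of $x_k$ and $1-x_k$ vanishes on $F_\sigma$, and let $D_\sigma$ be the sum of these $d_k$.

The algorithm keeps a tree $T$ of nodes, whose root fixes nothing. Each $\sigma\in T$ carries a vertex $(z_\sigma,x^\sigma)$ minimizing $z$ over $K\cap F_\sigma$, an index $j(\sigma)\le p$ at which $x^\sigma$ is fractional, and a *label* $\lambda_\sigma$. The index may be chosen by any branching rule. The children $\sigma0$ and $\sigma1$ fix $x_{j(\sigma)}$ at 0 and at 1. A child that is not in $T$ is *open*.

The relaxation $R$ is defined by $K$ and the inequalities
$$z+MD_\sigma\ge\lambda_\sigma,\qquad\sigma\in T.\tag{$H_\sigma$}$$
Inequalities of this shape are familiar from [LL93], and lifting from a face is the device used in [D05, BCDJ20]. We write $\lambda$ for the label of the root, whose inequality is $z\ge\lambda$.

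**Tree Algorithm**

0. *Find an optimal vertex of $K$. If it is feasible for (7), stop. Otherwise let $T$ consist of the root, labeled with the LP value.*

1. *If $\lambda=U$, stop: (7) is infeasible. Otherwise let $\sigma$ be a deepest node with $\lambda_\sigma=\lambda$. Put $j:=j(\sigma)$, $\delta_0:=x_j$, $\delta_1:=1-x_j$, and*
$$w:=z-\lambda+MD_\sigma,\qquad G:=R\cap F_\sigma\cap\{z=\lambda\},\qquad a_h:=\min_G\delta_h\quad(h=0,1).$$

2. *If $a_h=0$ for some $h$, take a vertex of $G$ with $\delta_h=0$. If it is feasible for (7), stop. Otherwise add $\sigma h$ to $T$, with this vertex and the label $\lambda$, and go to 1.*

3. *Read $\rho_0,\rho_1$ from the two bases of Lemma 4.2 below.*

   *(a) If $a_0+a_1<1$, put $\gamma_h:=\min\{U-\lambda,\ a_h/\rho_h\}$, $\zeta_h:=(1+a_h-a_{1-h})/2$ and $\gamma:=\min\{\gamma_0,\gamma_1\}$. Add in turn the cuts*
$$w\ge\gamma_0(1-\delta_0/\zeta_0),\qquad w\ge\gamma_1(1-\delta_1/\zeta_1),\qquad w\ge\gamma,\tag{8}$$
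   *and then discard the first two.*

   *(b) If $a_0+a_1=1$, put $\gamma:=\min\{U-\lambda,\ a_0a_1/(\rho_0+a_0\rho_1)\}$ and add the cut $w\ge\gamma$.*

4. *Set $\lambda_\sigma:=\lambda+\gamma$, so that the cut $w\ge\gamma$ replaces the old $(H_\sigma)$. Go to 1.*

When a node enters $T$ its inequality is redundant, so cuts are added only in Step 3.

**Theorem 4.1** *For integer data, the Tree Algorithm solves (7) or proves it infeasible, and every cut it adds is a weakened tableau cut for the current relaxation. The final tree $T$ is the set of nodes branched on in a run of best-bound branch and bound with the same branching choices and suitably broken ties. With $N:=|T|\le2^p-1$, the algorithm adds $O(pN\log\Delta)$ cuts and runs in time polynomial in $N$ and the input size.*

### 4.2 The Cuts

We will show that the following statements hold whenever Step 1 is reached. They clearly hold the first time.

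(I1) Labels do not decrease along paths from the root, and $z_\tau\le\lambda\le\lambda_\tau\le U$ for all $\tau\in T$.

(I2) $K\cap F_\tau\subseteq R$ for every open node $\tau$.

Assume them for the current pass. Since $\lambda\ge-\Delta$, we have $U-\lambda\le3\Delta$. Two facts follow for $\tau,\omega\in T$.

(F1) A point with $z=\lambda$ and $D_\omega\ge1/(2\Delta)$ satisfies $(H_\omega)$.

(F2) $D_\omega(x^\tau)\ge1/\Delta$, unless $\omega$ is $\tau$ or an ancestor of $\tau$.

For (F2), any other $\omega$ either fixes the fractional variable $x_{j(\tau)}$ or disagrees with $\tau$ on a fixed variable.

The node $\sigma$ and its ancestors have label $\lambda$. So (I1), (F1) and (F2) give $(\lambda,x^\sigma)\in G$. Thus $G$ is a nonempty face of the optimal face of $R$, and $a_h\le\xi_h:=\delta_h(x^\sigma)$.

**Lemma 4.2** *Let $h\in\{0,1\}$. There is an optimal basis of $R$, at a vertex of $G$ with $\delta_h=a_h$, on whose cone*
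$$w\ge0\qquad\text{and}\qquad\delta_h\ge a_h-\rho_hw.\tag{9}$$
*Here $\rho_h$ is given as follows.*

*(a) If $\sigma h\in T$, then $\rho_h=1/M$ and $0<a_h=(\lambda_{\sigma h}-\lambda)/M<\xi_h$.*

*(b) If $\sigma h$ is open, the basis consists of $z\ge\lambda$, the inequalities $d_k\ge0$ of $\sigma$, and further inequalities of $K$ with slacks $s_i$. It gives a row*
$$\delta_h=a_h-\rho(z-\lambda)+\sum_k\mu_kd_k+\sum_ir_is_i,\qquad\rho\ge0,\ r_i\ge0,\tag{10}$$
*and $\rho_h=\max\{\rho,\eta\}$.*

**Proof.** In both cases the basis will contain $z\ge\lambda$ and the inequalities $d_k\ge0$. It is then optimal, and $w\ge0$ on its cone.

(a) Let $\tau=\sigma h$ and $a=(\lambda_\tau-\lambda)/M$. The choice of $\sigma$ gives $a>0$, and $a\le1/(4\Delta^2)\le\xi_h/2$. The inequality $(H_\tau)$ is $\delta_h\ge a-w/M$, so $a_h\ge a$.

Put $\theta=a/\xi_h\le1/2$ and $x'=\theta x^\sigma+(1-\theta)x^\tau$. By (I1) the point $(\lambda,x')$ lies in $K\cap F_\sigma$. It has $\delta_h=a$, so it satisfies the inequalities of $\tau$ and its ancestors. It satisfies the others by (F1) and (F2). Hence $a_h=a$. At a vertex of $G$ with $\delta_h=a$, the inequalities $z\ge\lambda$, $d_k\ge0$ and $(H_\tau)$ are tight and linearly independent. Extend them to a basis.

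(b) Consider a point of $K\cap F_\sigma\cap\{z=\lambda\}$ with $\delta_h\le\xi_h$. Since $\sigma h$ is open, this point has $D_\omega\ge1/\Delta$ for every $\omega\in T$ other than $\sigma$ and its ancestors. So it lies in $G$. Hence minimizing $\delta_h$ over $K\cap F_\sigma\cap\{z=\lambda\}$ gives a vertex of $G$ and a row (10) with $r_i\ge0$.

It follows that
$$\delta_h\ge a_h-\rho(z-\lambda)\qquad\text{on }K\cap F_\sigma.\tag{11}$$
As $z$ can be increased freely, $\rho\ge0$. By Cramer's rule $|\mu_k|\le\Delta=\eta M\le\rho_hM$, and (9) follows from (10). ∎

**Lemma 4.3** *Every cut added in Step 3 is a weakened tableau cut.*

**Proof.** Let $0<g\le a_h/\rho_h$ and $a_h<\zeta\le1$, and put $f:=w-g(1-\delta_h/\zeta)$. Then $f<0$ at the vertex of Lemma 4.2. On the cone of its basis, (9) gives
$$f+\Big(\frac g{a_h}-\frac g\zeta\Big)\delta_h=w+\frac g{a_h}(\delta_h-a_h)\ge0,\qquad f+\frac g\zeta(1-\delta_h)=w-g+\frac g\zeta\ge0.$$
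By Lemma 2.1, $f\ge0$ is a weakened tableau cut.

In case (a) this covers the first two cuts in (8). The basis for $h=1$ remains feasible after the first cut, because its vertex has $\delta_0=1-a_1>\zeta_0$.

The two cuts reduce $G$ to the nonempty face $G\cap\{x_j=\zeta_0\}$. At a vertex of this face both are tight, and they are linearly independent. If $\sigma$ is the root, $z-\lambda$ is a positive combination of their slacks. Otherwise $z\ge\lambda$ is independent of them and can be included with them. In either case they extend to an optimal basis. Lemma 2.1 applies to this basis with $f=w-\gamma$, $u=\gamma_0/\zeta_0$ and $v=\gamma_1/\zeta_1$.

In case (b) take $h=0$, $g=a_0/\rho_0$ and $\zeta=1$. A point of $R$ that satisfies the intersection cut then has $\rho_0w\ge a_0\delta_1$. By (9) it also has $\delta_1\ge a_1-\rho_1w$. Hence it satisfies $w\ge\gamma$, whereas $w=0$ at the vertex. ∎

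### 4.3 The Number of Iterations

**Proof of Theorem 4.1.** Lemma 4.3 gives the assertion about the cuts, provided that (I1) and (I2) persist.

*(i) Statements (I1) and (I2) persist, and the answer is correct.*

In Step 2 the child $\tau=\sigma h$ is open, by Lemma 4.2(a). By (I2), every open node has LP value at least $\lambda$. So $\tau$ is an open node of best bound, and $G\cap\{\delta_h=0\}$ is the optimal face of $K\cap F_\tau$. Thus Step 2 is a step of best-bound branch and bound, and it preserves (I1) and (I2). Nodes of $T$ have depth at most $p-1$, so $N\le2^p-1$.

Consider Steps 3 and 4. If a child $\sigma h$ lies in $T$, Lemma 4.2(a) shows that case (a) occurs and that $\lambda+\gamma_h=\lambda_{\sigma h}$. So (I1) is preserved.

Now let $\tau$ be open. If $\tau$ descends from $\sigma$, then $x_j\in\{0,1\}$ on $F_\tau$, and by Lemma 4.3 no point of $K\cap F_\tau$ is cut off. Otherwise $w\ge M\ge U-\lambda$ on $K\cap F_\tau$, with the same conclusion. So (I2) is preserved.

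The open nodes cover all feasible points, so $R$ is always a relaxation of (7). A point returned in Step 2 is therefore optimal. If (7) is feasible, its optimum is attained at a vertex of $K$, and so $\lambda\le\Delta<U$ throughout.

Call an execution of Steps 3 and 4 an *update* of $\sigma$. It is *inherited* if the new label equals the label of a child of $\sigma$ in $T$, and *fresh* otherwise.

*(ii) Each node has $O(\log\Delta)$ fresh updates.*

At most one update of $\sigma$ gives the label $U$. We count the others.

In case (b) of Step 3 we have $a_h=\xi_h$ for both $h$, and both children are open. If this is not the first update of $\sigma$, then $\lambda>z_\sigma$. Substituting $(z_\sigma,x^\sigma)$ in (11) then gives $\rho=0$ for both $h$. Hence $a_0a_1/(\rho_0+a_0\rho_1)\ge1/(4\Delta\eta)=3\Delta$, and the new label is $U$. So case (b) gives a label below $U$ only in the first update, and that label is
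$$z_\sigma+\frac{\xi_0\xi_1}{\rho_0+\xi_0\rho_1}.\tag{12}$$

Every remaining fresh update has $\gamma=a_h/\rho_h<U-\lambda$ for some $h$ with $\sigma h$ open. Let $Q\le\Delta$ be the absolute value of the determinant of the basis in (10). The coefficients $\rho,\mu_k,r_i$ lie in $\frac1Q\mathbb Z$, and $Q\rho\le\Delta$. Comparing constant terms in (10) shows that $a_h+\rho\lambda\in\frac1Q\mathbb Z$ as well.

If $\rho=0$, then $a_h\ge1/\Delta$ and $a_h/\rho_h\ge12\Delta$, which is impossible. So $\rho_h=\rho\in[1/\Delta,\Delta]$, and the new label $(a_h+\rho\lambda)/\rho$ has denominator at most $\Delta$. Together with (12), this shows that every label has denominator $\Delta^{O(1)}$. Distinct labels therefore differ by at least $\Delta^{-O(1)}$, and
$$\Delta^{-O(1)}\le\gamma\rho^2=a_h\rho\le\Delta.\tag{13}$$

We now use Radzik's argument for Newton's method [R92]. Take two such updates of $\sigma$ with the same $h$. Let $(\lambda,a,\rho)$ and $(\lambda',a',\rho')$ be the values of $(\lambda,a_h,\rho)$ in the earlier and the later one. Then $\lambda'\ge\lambda+a/\rho$. The earlier vertex satisfies the later inequality (11), so
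$$a\ge a'+\rho'(\lambda'-\lambda)\ge a'+\rho'a/\rho.$$
Thus $a'/a+\rho'/\rho\le1$, which implies $a'\rho'\le a\rho/4$. By (13) there are $O(\log\Delta)$ such updates.

*(iii) There are $O(pN\log\Delta)$ updates in all.*

The label copied in an inherited update exceeds $\lambda$, so the child received it in an update. Tracing back, we reach a fresh update of a descendant that produced the same label. Every update strictly increases a label. Hence one fresh update accounts for at most one inherited update at each of its at most $p-1$ ancestors. The claim now follows from (ii).

Each update adds at most three cuts, and there are at most $N$ other passes that reach Step 2. A pass solves a bounded number of linear programs. These consist of the rows of $K$ and at most $N+2$ further rows, whose entries have $O(\log(p\Delta))$ bits. This gives the bound on the running time. ∎

## 5 Two Examples

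Nontermination of Gomory's method goes back to White [W61]. Our first example has one 0-1 variable and no ties of any kind, so no choice among bases can help. It shows that Step 3 of the Tableau Algorithm cannot be omitted.

**Proposition 5.1** *Consider the problem of minimizing $z$ subject to $x\in\{0,1\}$ and*
$$z\ge-3y-3x,\qquad z\ge3y-3x,\qquad z\ge-y-(1-x),\qquad z\ge y-\tfrac12(1-x).$$
*If the intersection cut from the optimal tableau is added at every iteration, then the optimal basis is always unique, and $x=1/(2^t+1)$ at iteration $t$. The Tableau Algorithm stops after three cuts.*

The bounds $y,z\ge-1$ are never tight in either run. They may be added to bring the problem, after a translation, into the form (MIP).

**Proof.** Let $\epsilon=2^{-t}$. We claim that at iteration $t$, after replacing $y$ by $-y$ if $t$ is even, the relaxation is given by $0\le x\le1$, $z\ge3y-3x$ and
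$$s_1:=z+3y+3x\ge0,\qquad s_2:=z+y+2\epsilon(1-x)\ge0,\qquad s_3:=z-y+\epsilon(1-x)\ge0,$$
together with copies of the last two inequalities that have larger multiples of $1-x$. This is true for $t=1$.

Put $\xi=\epsilon/(1+\epsilon)\le1/3$. At $(x,y,z)=(\xi,-\xi/2,-3\xi/2)$ we have $s_1=s_2=s_3=0$, and all other inequalities hold strictly. Moreover
$$z=-\frac{3\xi}2+\frac\xi2s_1+\Big(\frac12-\xi\Big)s_2+\frac{1+\xi}2s_3,\qquad x=\xi+\frac{s_1-2s_2+s_3}{3(1+\epsilon)}.$$
So this basis is the only optimal one. Its intersection cut is $(s_1+s_3)/3+2s_2/(3\epsilon)\ge1$, which simplifies to $z+y+\frac\epsilon2(1-x)\ge0$. This proves the claim for $t+1$.

The Tableau Algorithm instead replaces $s_2$ by $z+\frac12$ in its first iteration. It generates $z\ge-\frac38-\frac18x$ at $x=\frac13$, then $z\ge-\frac38(1-x)$ at $x=\frac37$, and finally $z\ge0$ at $x=\frac19$. The next vertex is the origin. ∎

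The second example shows that the logarithmic dependence on $\Delta$ in Theorem 4.1 is best possible, already for $p=N=1$.

**Proposition 5.2** *For an integer $k\ge1$, consider the problem of minimizing $z$ subject to $x\in\{0,1\}$ and*
$$z\ge i-2^ix,\qquad z\ge i-2^i(1-x),\qquad i=0,\dots,k.$$
*Its subdeterminants are bounded by $2^{O(k)}$. Any sequence of weakened tableau cuts that closes its integrality gap has at least $k/3$ members, even if cuts may be discarded and redundant rows added.*

**Proof.** The augmented matrix has three columns and entries of absolute value at most $2^k$, which gives the first assertion. Let $g(x)$ be the maximum of the right-hand sides. Then $g(\frac12)=0$, $g(0)=g(1)=k$, and $g(x/2)\le g(x)+1$ on $[0,1]$. It suffices to show that after $t$ cuts the relaxation contains $K\cap\{z\ge3t\}$.

Assume this for $t$, and let the next cut be generated at the optimal vertex $(z,x)=(\lambda,\xi)$. Then $\lambda\le3t$. Put $r=\lceil3t-\lambda\rceil+1$. The point $(\lambda+r,\xi/2^r)$ lies in $K\cap\{z\ge3t\}$, and hence in the cone of the basis. The ray from the vertex through this point meets $x=0$ at
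$$z=\lambda+r+\frac r{2^r-1}\le3t+3.$$
The cone is closed under increasing $z$, so it contains $(z,0)$ for all $z\ge3t+3$. By symmetry it also contains $(z,1)$ for these $z$. All these points satisfy the intersection cut, and so do their convex combinations. The new cut therefore retains $K\cap\{z\ge3t+3\}$. ∎

Theorem 3.1 uses unweakened cuts from bases that are optimal on a face, while Theorem 4.1 uses weakened cuts from optimal bases. For $p\ge2$ we do not know whether unweakened cuts from optimal bases suffice when pivots on the objective row are allowed.

## 6 Bibliography

[B71] E. Balas, Intersection cuts - A new type of cutting planes for integer programming, *Operations Research* 19 (1971), 19-39.

[BCC91] E. Balas, S. Ceria and G. Cornuéjols, A lift-and-project cutting plane algorithm for mixed 0-1 programs, MSRR No. 576, Carnegie Mellon University (1991); *Mathematical Programming* 58 (1993), 295-324. We use the numbering of the report.

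[BCCN96] E. Balas, S. Ceria, G. Cornuéjols and N. Natraj, Gomory cuts revisited, *Operations Research Letters* 19 (1996), 1-9.

[BJ80] E. Balas and R. Jeroslow, Strengthening cuts for mixed integer programs, *European Journal of Operational Research* 4 (1980), 224-234.

[BP03] E. Balas and M. Perregaard, A precise correspondence between lift-and-project cuts, simple disjunctive cuts, and mixed integer Gomory cuts for 0-1 programming, *Mathematical Programming* 94 (2003), 221-245.

[BCDJ20] A. Basu, M. Conforti, M. Di Summa and H. Jiang, Complexity of branch-and-bound and cutting planes in mixed-integer optimization, arXiv:2003.05023 (2020).

[BN26] A. Bhardwaj and V. Narayanan, Split cuts in fixed integer dimensions, arXiv:2611.02169 (2026).

[CKuS11] B. Chen, S. Küçükyavuz and S. Sen, Finite disjunctive programming characterizations for general mixed-integer linear programs, *Operations Research* 59 (2011), 202-210.

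[CKS90] W. Cook, R. Kannan and A. Schrijver, Chvátal closures for mixed integer programming problems, *Mathematical Programming* 47 (1990), 155-174.

[D05] S. Dash, Exponential lower bounds on the lengths of some classes of branch-and-cut proofs, *Mathematics of Operations Research* 30 (2005), 678-700.

[Dr66] N. Driebeek, An algorithm for the solution of mixed integer programming problems, *Management Science* 12 (1966), 576-587.

[G60] R. Gomory, An algorithm for the mixed integer problem, RM-2597, The Rand Corporation (1960).

[J80] R. Jeroslow, A cutting plane game for facial disjunctive programs, *SIAM Journal on Control and Optimization* 18 (1980), 264-280.

[LL93] G. Laporte and F. Louveaux, The integer L-shaped method for stochastic integer programs with complete recourse, *Operations Research Letters* 13 (1993), 133-142.

[L26] J. Lee, Pivot-rule-agnostic finite Gomory methods for pure- and mixed-integer linear optimization, arXiv:2612.37582 (2026).

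[R92] T. Radzik, Newton's method for fractional combinatorial optimization, *Proceedings of the 33rd Symposium on Foundations of Computer Science* (1992), 659-669.

[RFN03] J.-P. Richard, I. de Farias and G. Nemhauser, A simplex-based algorithm for 0-1 mixed integer programming, *Lecture Notes in Computer Science* 2570 (2003), 158-170.

[W61] W. White, On Gomory's mixed integer algorithm, Senior Thesis, Department of Mathematics, Princeton University (1961).
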